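# Selection of functional predictors from overlapping windows: a sharp threshold for scalar-on-function regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional predictors are often obtained by sliding a window along a multivariate time series, which turns one record into many strongly overlapping curves. We determine how many candidate predictors such data can support. Suppose that the record is $T$ windows long and that the window moves by $1/N$ of its length, so that there are $n=TN$ curves. Suppose also that $p_0$ out of $p$ stationary Gaussian predictors are active, with signal strength at least of order $N^{-\gamma}$. We prove that, as $N\to\infty$, exact variable selection has a sharp threshold at
$$p_0\log p=\frac{(1-\gamma)^2}{8}\,\frac{p_0+1}{\log\frac{T+1}{T-p_0}}\,\log^2N .$$
Below the threshold, a selector based on the residual periodogram has the functional oracle property. It needs no irrepresentable condition and allows serially dependent and endogenous errors. Above the threshold, every procedure fails in the worst case with probability tending to one, under any finite order of smoothness of the coefficients. The constant is the value of an extremal problem for Toeplitz determinants, which we solve explicitly.

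## 1 Introduction

Variable selection in functional regression is attractive because the number of candidate predictors may far exceed the sample size. In economics, finance and the natural sciences, however, independent replications of the curves are often unavailable. A common remedy is to cut a single record into overlapping windows and to treat each window as an observation.

In this study, we consider the scalar-on-function regression model
$$Y_i=\sum_{j=1}^p\langle\beta_j^*,X_{ij}\rangle_{\mathbb H}+\varepsilon_i,\qquad X_{ij}(u)=Z_j\Big(\frac iN-u\Big),\qquad i=1,\dots,n,\tag{1}$$
where $\mathbb H=L^2[0,1]$ and $Z=(Z_1,\dots,Z_p)$ is one stationary process. The window has length one, and the responses span a period of length $T=n/N$. The goal is to recover the active set $\mathcal A=\{j:\beta_j^*\ne0\}$, which has at most $p_0$ elements.

The question comes from Fathi, Cremona and Severino (2025). They prove an oracle property for an adaptive lasso, SOFIA, under conditions on a deterministic design that allow $p$ to grow exponentially with $n$. In their application to GDP growth, they build 456 yearly curves from 468 monthly values, so that $N=12$ and $T=38$. They point out that their theory does not cover this design, and they leave serially dependent errors for future work. It is not clear whether the sample size relevant for selection is then $n$, $T$, or something else.

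We show that it is of order $T\log^2N$, and we find the exact constant. For signals of strength $N^{-\gamma}$, let
$$\mathcal I_N=\frac{(1-\gamma)^2}{8}\,\Lambda\log^2N,\qquad \Lambda=\Lambda(T,p_0)=\frac{p_0+1}{\log\frac{T+1}{T-p_0}}.\tag{2}$$
Selection is possible when $p_0\log p$ is below $\mathcal I_N$ and impossible when it is above.

The order of $\mathcal I_N$ has a simple explanation. Overlap raises the signal-to-noise ratio at the best frequency to about $e^{2L}=N^{1-\gamma}$. The Fourier transform of a function on $[0,1]$ can fall by a factor $e^{L}$ over a band of width of order $L$, but not over a much narrower band. In the worst case the response therefore has about $TL$ coordinates above the noise, and each carries information of order $L$. Part of this information is spent on the unknown coefficient functions. The factor $\Lambda$, which is the logarithmic mean of $T-p_0$ and $T+1$, measures what remains.

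### 1.1 Related works

Guarantees for sparse scalar-on-function regression are given by Fan, James and Radchenko (2015), Roche (2023), Guo, Li and Hsing (2023) and Fathi et al. (2025). These works use independent curves or impose conditions on the realized design. Yu et al. (2026) study overlap as a data augmentation device for functional forecasting.

For dependent designs, Basu and Michailidis (2015), Fattahi, Matni and Sojoudi (2019) and Babii, Ghysels and Striaukas (2022) give sufficient conditions for lasso-type methods. For a single input, Djehiche, Mazhar and Rojas (2019) analyze least squares with $N$ lags when $n\gtrsim N\log N$. Onatski and Kargin (2024) study the smallest singular value of the corresponding Toeplitz matrix when $n\asymp N$.

The closest results concern support recovery with independent observations and scalar predictors (Wainwright, 2009; Jin, Kim and Rao, 2011; Scarlett and Cevher, 2017). There, for fixed sparsity and fixed coefficients, the critical value of $\log p$ is proportional to $n$. The loss of information caused by unknown coefficients is analogous to the one in noncoherent communication (Zheng and Tse, 2002). To our knowledge, not even the order of the threshold was known for model (1).

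We borrow several tools:

- Choosing the simplest model whose residuals look like noise is in the spirit of Davies and Kovac (2001).
- Balancing small-ball probabilities against covering numbers, one class of vectors at a time, follows Rudelson and Vershynin (2009).
- Changing variables in Heine's integral is an idea of Johansson (1988).
- The converse uses Chebyshev windows (Dolph, 1946) and the information-density argument of Verdú and Han (1994).

### 1.2 Our contributions

Our first main result (Theorem 2) is the functional oracle property for rolling windows, up to the threshold (2). The record may be only slightly longer than $p_0$ windows, so empirical covariances need not converge.

Our second main result (Theorem 3) is a strong converse with the same constant. It holds for every design distribution in our class. The threshold is therefore unaffected by the smoothness of the curves, by their cross-correlation within the class, and by the Sobolev order of the coefficients.

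Both results rest on an extremal problem for Toeplitz determinants (Lemma 1). Its solution also identifies the coefficient functions that are hardest to select.

## 2 Mathematical framework

As in Fathi et al. (2025), regularity is described by a positive definite trace-class operator $K$ on $\mathbb H$. The space $\mathbb K$ is the range of $K^{1/2}$, with $\|K^{1/2}h\|_{\mathbb K}=\|h\|_{\mathbb H}$. We write $\hat\beta(\xi)=\int_0^1\beta(u)e^{-\mathrm i\xi u}du$.

For a $2\pi$-periodic function $g$, the symbol $\int g$ denotes its **mean** over a period, and $g_k$ denotes its $k$th Fourier coefficient. We set $\mathsf T_m(g)=(g_{j-k})_{j,k=1}^m$ and $D_m(g)=\det\mathsf T_m(g)$. Spectral densities of sequences are normalized so that $m$ consecutive terms have covariance matrix $\mathsf T_m(g)$.

All limits are taken as $N\to\infty$, and $T$, $p$ and $p_0\ge1$ may depend on $N$. The letter $C$ denotes constants that do not depend on these four quantities.

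### 2.1 Model

**Assumption 1.** The process $Z$ is centered, stationary and Gaussian, with spectral density matrix $F$. There are constants $a>1/2$ and $\kappa\ge1$ such that every principal submatrix $F_A$ with $|A|\le2p_0$ satisfies
$$\kappa^{-1}(1+|\xi|)^{-2a}I\preceq F_A(\xi)\preceq\kappa(1+|\xi|)^{-2a}I,\qquad\xi\in\mathbb R.$$

This covers Ornstein–Uhlenbeck and Matérn processes whose cross-correlation matrix has sparse eigenvalues bounded away from zero and infinity.

**Assumption 2.** For a constant $\sigma>0$, $E\exp(v^\top\varepsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

Examples are independent sub-Gaussian errors and stable ARMA sequences driven by them. The errors may depend on $Z$.

We measure the strength of a coefficient by its *peak gain*
$$G(\beta)=\sup_{\xi\in\mathbb R}(1+|\xi|)^{-2a}|\hat\beta(\xi)|^2 .$$
For constants $R,G_0>0$ and $\gamma\in[0,1)$, let $\mathcal B$ be the set of $\boldsymbol\beta^*\in\mathbb K^p$ with $|\mathcal A|\le p_0$ such that
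$$\|\beta_j^*\|_{\mathbb K}\le R\quad\text{and}\quad G(\beta_j^*)\ge G_0N^{-\gamma}\qquad\text{for all }j\in\mathcal A.$$
Balls of $\mathbb K$ are compact in $\mathbb H$. For $\gamma=0$, the signal condition therefore amounts to a fixed lower bound on $\|\beta_j^*\|_{\mathbb H}$.

### 2.2 Finite-dimensional approximation

A *filter of length $m$* is a real array $b=(b_{jl})$ with $1\le j\le p$ and $0\le l<m$. Its support is the set of $j$ with $b_j\ne0$. Its transform $\hat b(\omega)\in\mathbb C^p$ has entries $\sum_lb_{jl}e^{-\mathrm il\omega}$. For a $p$-variate sequence $z$, put
$$(b*z)(t)=\sum_{j,l}b_{jl}z_j(t-l),\qquad \boldsymbol Xb=\big((b*z)(t)\big)_{t=1}^n .$$
Unless stated otherwise, $z_j(t)=Z_j(t/N)$, so that $z_j(i-l)=X_{ij}(l/N)$.

For $x\in\mathbb R^n$, the maximum of the periodogram is
$$\|x\|_*^2=\sup_\omega\frac1n\Big|\sum_{t=1}^nx_te^{-\mathrm it\omega}\Big|^2\le\|x\|^2 .$$
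Given $\tau>0$, call a set $A$ *adequate* if some filter $b$ of length $N$ supported in $A$ satisfies
$$\|Y-\boldsymbol Xb\|_*^2\le\tau .\tag{3}$$
The selector $\hat{\mathcal A}$ is an adequate set of smallest cardinality. If there is no adequate set, we put $\hat{\mathcal A}=\emptyset$.

### 2.3 Asymptotic assumptions

**Assumption 3.** For a constant $\eta>0$, $T\ge(1+\eta)p_0$. Moreover, $p_0\log n=N^{o(1)}$.

Thus $T$ may be fixed, or it may grow faster than any power of $N$. The identity $1/\Lambda=\int_0^1\{T-p_0+t(p_0+1)\}^{-1}dt$ has two consequences under Assumption 3. First, $\Lambda\asymp T$. Second, multiplying $T$ by $1+O(\epsilon)$, for small $\epsilon$, multiplies $\Lambda$ by $1+O(\epsilon)$.

## 3 Theoretical results

We first state the deterministic inequality that produces the constant $\Lambda$. The lemma and the theorems are proved in Section S1.

**Lemma 1 (Toeplitz determinant inequality).** *Let $T\ge(1+\eta)p_0$ and $L\asymp\log N$. Let $V=\log\Pi$, where $\Pi\ge1$ is a trigonometric polynomial of degree at most $N$ and $\max V\ge2L-o(L)$. If $V'$ and $U$ are bounded real functions with $N\int(|V'-V|+|U-V|)=o(L^2)$, then*
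$$\log D_n(e^{V'})+p_0\log D_N(e^{-U})\ge(1-o(1))\Lambda L^2 .$$

The first determinant controls the probability that a filter with log-spectrum $V$ has a small output. The second controls the number of such filters.

Theorem 1 replaces the restricted eigenvalue condition. We say that a centered stationary Gaussian sequence $z$ has *type $a$* if the spectral density matrix of any $2p_0$ or fewer of its coordinates lies between $C^{-1}fI$ and $CfI$, where
$$f(\omega)=N(1+N|\omega|)^{-2a},\qquad|\omega|\le\pi .$$

**Theorem 1.** *Let $z$ have type $a$, let Assumption 3 hold, and let $L\asymp\log N$. Fix a set $A$ with $|A|\le p_0$ and a filter $b^\circ$ of length $N$ supported on at most $p_0$ indices outside $A$. Let $\mathcal D$ be the linear span of $b^\circ$ and all filters of length $N$ supported in $A$. Then, with probability at least $1-\exp\{-(1-o(1))\Lambda L^2/2\}$,*
$$\|\boldsymbol Xd\|_*^2\ge e^{-2L}\sup_\omega f(\omega)\|\hat d(\omega)\|^2\qquad\text{for all }d\in\mathcal D.$$
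*The $o(1)$ term is uniform in $A$ and $b^\circ$.*

The next two theorems are our main results.

**Theorem 2 (Functional oracle property).** *Let Assumptions 1–3 hold, and choose $\tau=N^{o(1)}$ with $\tau/(p_0\log n)\to\infty$. If $p_0\log p\le(1-\delta)\mathcal I_N$ for a constant $\delta>0$, then*
$$\inf_{\boldsymbol\beta^*\in\mathcal B}P(\hat{\mathcal A}=\mathcal A)\to1 .$$

Consequently, any estimator refitted on $\hat{\mathcal A}$ equals its oracle version with probability tending to one. This applies in particular to the sieve least squares estimator of Fathi et al. (2025).

For the converse, we say that $K$ has *finite order* if, for some integer $r\ge1$, every $\beta$ in the Sobolev space $H^r(\mathbb R)$ with support in $[0,1]$ satisfies $\|\beta\|_{\mathbb K}\le C\|\beta\|_{H^r}$. All Matérn kernels have finite order, including the exponential kernel used in the GDP application.

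**Theorem 3 (Strong converse).** *Let Assumptions 1 and 3 hold, let $K$ have finite order, and let the errors be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $Z$. Suppose that $p_0\log p\ge(1+\delta)\mathcal I_N$ for a constant $\delta>0$. If $\gamma=0$, suppose also that $G_0/R^2$ is below a positive constant depending only on $\delta$, $\eta$ and $K$. Then every selector $\tilde{\mathcal A}$ satisfies*
$$\inf_{\boldsymbol\beta^*\in\mathcal B}P(\tilde{\mathcal A}=\mathcal A)\to0 ,$$
*even if it knows $F$, $\sigma$, $p_0$ and the whole path of $Z$.*

**Corollary 1.** *In the setting of Theorems 2 and 3 with $0<\gamma<1$, the following hold.*

*(i) If $T>p_0$ are fixed, the critical dimension is*
$$\log p\sim\frac{(1-\gamma)^2(p_0+1)}{8p_0\log\frac{T+1}{T-p_0}}\,\log^2n .$$

*(ii) If $T/p_0\to\infty$, it is*
$$\log p\sim\frac{(1-\gamma)^2}{8p_0}\,\frac{n\log^2N}{N}.$$

*(iii) If Assumption 3 is replaced by $T\le p_0=N^{o(1)}$, consistent selection requires $\log p=o(\log^2N)$.*

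Parts (i) and (ii) follow by substitution. For (iii), extend the record to length $(1+\eta)p_0$, which can only help. Then $\Lambda/p_0\le2/\log(1/\eta)$ for $\eta<1$, and we apply Theorem 3 with $\eta$ arbitrarily small.

Thus a record of fixed length supports more predictors than any power of $n$, but far fewer than exponentially many. In a long record, overlap multiplies the number of curves by $N$, while the admissible $\log p$ grows only like $\log^2N$.

## 4 Implementation

The selector does not use $K$, $F$, $\gamma$ or a sieve dimension. By Bernstein's inequality, restricting $\omega$ to $\lceil2\pi n\rceil$ equispaced frequencies changes $\|\cdot\|_*$ by a factor of at most 2. This does not affect Theorem 2, and it turns (3) into a second-order cone feasibility problem.

Sets are examined in order of size. Under the conditions of Theorem 2, with probability tending to one at most $(p+1)^{p_0}$ such problems are solved. The cost is then polynomial in the size of the data when $p_0$ is fixed.

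## 5 Conclusions and future work

We found the exact number of functional predictors, to first order in $\log p$, that rolling windows can support. The results are asymptotic in $N$ and are not numerical guarantees for monthly data.

Several questions remain open. We do not know whether SOFIA, or any single convex program, reaches the threshold. The converse does not cover the Gaussian kernel, whose analytic coefficients may allow a larger $p$. Non-Gaussian predictors, sparsity polynomial in $N$, and the exact order of the threshold for $T\le p_0$ also require further work.

## Supplementary material

## S1 Proofs

Throughout, $s=p_0$.

### S1.1 Preliminaries

Let $|D|$ be the Fourier multiplier $|k|$ on the circle. The operator $P_t=e^{-t|D|}$ is convolution with the Poisson kernel. For $t\le1$, this kernel and the absolute value of its logarithmic derivative are at most $C/t$.

By the Fejér–Riesz theorem, a positive trigonometric polynomial $\Pi$ of degree at most $m$ is a multiple of $\prod_{k=1}^m|1-\zeta_ke^{\mathrm i\omega}|^2$ with $|\zeta_k|<1$. Also, $|D|\log|1-\zeta e^{\mathrm i\omega}|^2$ equals one minus a Poisson kernel. Using $V-P_tV=\int_0^tP_u|D|V\,du$, we obtain
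$$|D|\log\Pi\le m,\qquad\log\Pi\le P_t\log\Pi+mt.\tag{S1}$$
The second inequality extends to nonzero $\Pi\ge0$ by monotone convergence.

We use the strong Szegő theorem in the following form (Simon, 2005, Chapter 6). Let $W$ be real and continuous, with $w=|D|W$ bounded. Then $\log D_m(e^W)-m\int W$ is nondecreasing in $m$, with limit $\sum_{k\ge1}k|W_k|^2=\frac12\int Ww$. Hence
$$\log D_m(e^W)\le m\int W+\tfrac12\int Ww.\tag{S2}$$
The next lemma gives a bound in the other direction.

**Lemma S1.** *Let $W$ and $w$ be as above, with $m+w\ge0$. For every bounded real $V$,*
$$\log D_m(e^V)\ge\int(m+w)V-\frac12\int Ww-\Big\{3+\log\Big(1+\frac{\|w\|_\infty}m\Big)\Big\}\int|w| .$$

*Proof.* Put $\rho=1+w/m$, so that $\int\rho=1$. Replacing $W$ by $tW$ and letting $t\uparrow1$, we may assume $\inf\rho>0$. Let $\Theta$ be the inverse of $\omega\mapsto\int_0^\omega\rho(u)du$. It is a bi-Lipschitz map of the circle. Define
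$$\Gamma(\theta,\theta')=\log\frac{|e^{\mathrm i\Theta(\theta)}-e^{\mathrm i\Theta(\theta')}|}{|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|}.$$

Heine's formula states that
$$D_m(e^V)=\frac1{m!}\int\!\cdots\!\int\prod_{j\ne k}|e^{\mathrm i\omega_j}-e^{\mathrm i\omega_k}|\prod_je^{V(\omega_j)} .$$
For $V=0$, the integrand divided by $m!$ is the density of the circular unitary ensemble. Its one-point function is $m$ and its two-point function is $m^2-|S(\theta-\theta')|^2$, where $S(t)=\sum_{k=0}^{m-1}e^{\mathrm ikt}$. Substituting $\omega_j=\Theta(\theta_j)$ and applying Jensen's inequality under this ensemble gives
$$\log D_m(e^V)\ge m\int\rho V-m\int\rho\log\rho+m^2\iint\Gamma-\iint\Gamma\,|S|^2 .$$

The Fourier series of $\log|1-e^{\mathrm i\omega}|$ gives
$$m^2\iint\Gamma=-m^2\sum_{k\ge1}\frac{|\rho_k|^2}k=-\frac12\int Ww .$$
Next, $\rho\log\rho\le|\rho-1|(1+\log\|\rho\|_\infty)$. Finally, for $0<|t|\le\pi$,
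$$\Gamma(\theta,\theta+t)\le\frac{\pi}{2|t|}\,|\Theta(\theta+t)-\Theta(\theta)-t| .$$
The mean of the right side over $\theta$ is at most $\frac\pi2\int|\Theta'-1|=\frac\pi2\int|\rho-1|$. Since $\int|S|^2=m$, we get $\iint\Gamma|S|^2\le\frac\pi2\int|w|$. ∎

### S1.2 The extremal profile

For $|\omega|\le\pi$ and $0<v<1$, put $x=|\sin(\omega/2)|$ and
$$\nu_v(\omega)=\frac{x\,\mathbf 1\{x>v\}}{\sqrt{x^2-v^2}},\qquad g_v(\omega)=2\operatorname{arccosh}\max\Big\{1,\frac{\cos(\omega/2)}{\sqrt{1-v^2}}\Big\}.$$
The function $g_v$ increases with $v$, vanishes for $x\ge v$, and has maximum $g_v(0)=2\operatorname{artanh}v$.

The substitution $\cos(\theta/2)=\sqrt{1-v^2}\cos t$ turns $\nu_v(\theta)d\theta/2\pi$ on $(0,2\pi)$ into $dt/\pi$ on $(0,\pi)$. We also have
$$|e^{\mathrm i\omega}-e^{\mathrm i\theta}||e^{\mathrm i\omega}-e^{-\mathrm i\theta}|=4\Big|\cos^2\frac\omega2-\cos^2\frac\theta2\Big|,\qquad\frac1\pi\int_0^\pi\log|2y-2\cos t|\,dt=\operatorname{arccosh}\max\{1,|y|\}.$$
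Hence the convolution of $\nu_v$ with $\log|1-e^{\mathrm i\omega}|^2$ equals $g_v+\log(1-v^2)$. Comparing Fourier coefficients,
$$|D|g_v=1-\nu_v,\qquad\int g_v=-\log(1-v^2).\tag{S3}$$

Under the conditions of Lemma 1, set
$$m_1=\frac{n-sN}{s+1},\qquad m_2=m_1+N,\qquad H=\log\frac{m_2}{m_1}=\frac{s+1}\Lambda,\qquad\lambda=\frac LH,$$
and define the profile
$$W=\int_{m_1}^{m_2}g_{\lambda/m}\,dm,\qquad w=|D|W .$$
Since $m_1\ge\eta N/2$, we have $\lambda/m\asymp L/N\to0$ uniformly for $m\in[m_1,m_2]$.

**Lemma S2.** *The profile has the following properties, with $C$ depending only on $\eta$.*

*(i) $W$ is continuous, even, nonnegative and supported in $|\omega|\le CL/N$. Moreover, $\max W=W(0)=(2+o(1))L$.*

*(ii) $-m_1\le w\le N$ and $\int|w|\le CL$.*

*(iii) If $V\ge0$ is smooth and $|D|V\le N$, then $\int(m_1+w)(V-W)\ge\lambda\{V(0)-W(0)\}$.*

*(iv) $J:=(n-sN)\int W+\frac{s+1}2\int Ww=(1+o(1))\Lambda L^2$.*

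*Proof.* Part (i) follows from the properties of $g_v$ and from $\lambda H=L$.

For $m\ge\lambda$, let $h_m=m-\sqrt{(m^2-\lambda^2/x^2)_+}$. Then $0\le h_m\le m$, $h_\lambda\equiv\lambda$ and $\partial_mh_m=1-\nu_{\lambda/m}$. Therefore $\int h_m=\lambda$ and, by (S3),
$$w=h_{m_2}-h_{m_1}.$$
This gives $-m_1\le w\le N$. On $\{x>\lambda/m_1\}$ we have $w\le0$, because $\nu_{\lambda/m}\ge1$ there. Thus $\int|w|=2\int w_+\le CL$, which proves (ii).

Let $\Psi=\int_{m_2}^\infty g_{\lambda/m}\,dm\ge0$, which is integrable by (S3). Let $V$ be continuous with $|D|V$ bounded. By (S3),
$$\int(h_m-h_{m_2})V=\int\Big(\int_{m_2}^mg_{\lambda/m'}\,dm'\Big)|D|V .$$
As $m\to\infty$, $h_m$ keeps mean $\lambda$ and tends to zero uniformly away from $\omega=0$. Passing to the limit and rearranging,
$$\int(m_1+w)V=\int(m_1-h_{m_1})V+\lambda V(0)-\int\Psi\,|D|V .$$
Under the conditions of (iii), the right side is at least $\lambda V(0)-N\int\Psi$. For $V=W$ this bound is an equality, because $h_{m_1}=m_1$ on the support of $W$ and $w=N$ on the support of $\Psi$. Subtracting proves (iii).

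The same equality gives
$$\frac{2J}{s+1}=\lambda W(0)+m_1\int W-N\int\Psi .$$
By (S3), both $m_1\int W$ and $N\int\Psi$ equal $(1+o(1))\lambda^2N/m_2$. Since $N/m_2\le H$, their difference is $o(\lambda L)$. Hence $J=(1+o(1))(s+1)\lambda L$, and $(s+1)\lambda=\Lambda L$. ∎

### S1.3 Proof of Lemma 1

Toeplitz determinants are invariant under rotation of the symbol, so we may assume that $V$ is maximal at $0$. Apply Lemma S1 to the triples $(n,V',W)$ and $(N,-U,-W)$. This is allowed by Lemma S2(ii). Since $sm_2\le n+N$, we obtain
$$\log D_n(e^{V'})+s\log D_N(e^{-U})\ge\int(n+w)V'-s\int(N-w)U-\frac{s+1}2\int Ww-CTL .$$

Both $n+w$ and $s(N-w)$ lie in $[0,n+N]$. Replacing $V'$ and $U$ by $V$ therefore costs $o(TL^2)$, and the first two terms become $(s+1)\int(m_1+w)V$. By (S1) and Lemma S2(iii), the right side is at least
$$J+\Lambda L\{V(0)-W(0)\}-o(TL^2)\ge(1-o(1))\Lambda L^2.\qquad∎$$

### S1.4 Proof of Theorem 1

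Only the at most $2s$ coordinates of $z$ used by $\mathcal D$ play a role. Put $\ell=L\{L/\log(sL)\}^{1/4}$. Since $\log s=o(L)$,
$$\ell/L\to\infty,\qquad\ell\le L^{5/4},\qquad\ell\log(sL)=o(L^2).$$
Let $q=\lceil2L\rceil$ and $M=\lceil e\pi N/\ell\rceil$, so that $qM=o(N)$. Set $N'=N+qM$ and $n'=n-qM$.

Let $\phi$ be the $q$-fold convolution of the uniform distribution on $\{0,\dots,M-1\}$. Then $\|\phi\|^2\le1/M$ and
$$|\hat\phi(\omega)|\le\min\{1,\ell/(eN|\omega|)\}^q,\qquad|\omega|\le\pi .$$

*Step 1: localization in frequency.* Suppose that the inequality fails for some $d\in\mathcal D$. After rescaling, $\|\boldsymbol Xd\|_*\le1$ and $f\|\hat d\|^2$ has maximum $e^{2L}$, attained at some $\omega_*\in[0,\pi]$. Choose $\omega_0\in\{0,\pi/N,\dots,\pi\}$ within $\pi/N$ of $\omega_*$. Because $\hat\phi(\omega_*-\omega_0)=1+o(1)$, one of the sequences $\phi(t)\cos\omega_0t$ and $\phi(t)\sin\omega_0t$, call it $\varphi$, has $|\hat\varphi(\omega_*)|\ge1/4$.

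Define
$$c=f(\omega_0)^{1/2}\varphi*d,\qquad\Delta(\omega)=N\big||\omega|-\omega_0\big|,\qquad\Omega=\{\Delta\le\ell\},$$
where the convolution is taken in each coordinate. We regard $c$ as a filter of length $N'$. The ratio $f/f(\omega_0)$ lies between $(1+\Delta)^{-2a}$ and $(1+\Delta)^{2a}$, and $|\hat\varphi|\le\min\{1,\ell/(e\Delta)\}^q$. Hence, for large $N$,
$$C^{-1}e^{2L}\le\max\|\hat c\|^2\le e^{3L},\qquad\|\hat c\|^2\le(1+\Delta)^{-2a-2}\ \text{ off }\Omega.\tag{S4}$$

For any filter $c$ of length $N'$, let $y_c\in\mathbb R^{n'}$ be the restriction of $f(\omega_0)^{-1/2}c*z$ to $qM<t\le n$. For our $c$, this is a restriction of $\varphi*\boldsymbol Xd$, with $\boldsymbol Xd$ extended by zero. Parseval's identity gives
$$\|y_c\|^2\le n\|\boldsymbol Xd\|_*^2\|\varphi\|^2\le T\ell .$$

There are at most $2(N+1)=e^{o(L^2)}$ choices of $(\omega_0,\varphi)$, so we fix one. Let $\mathcal F$ be the deterministic set of filters in $\varphi*\mathcal D$ that satisfy (S4). It suffices to bound the probability that $\|y_c\|^2\le T\ell$ for some $c\in\mathcal F$.

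*Step 2: classification by spectrum.* For $c\in\mathcal F$, let $V_c=\log(1+\|\hat c\|^2)$. By (S4),
$$N\int V_c\le C\ell L,\qquad N\int V_c\mathbf 1_{\Omega^c}\le C .$$
Divide $\Omega\cap[0,\pi]$ into $O(\ell)$ intervals of length at most $1/N$. Let $U_c$ be the even function that equals $\lceil\sup V_c\rceil$ on each interval and vanishes off $\Omega$. There are at most $(3L+3)^{C\ell}=e^{o(L^2)}$ possible functions $U_c$.

Take $t=\sqrt L/N$. By (S1) and the bound on the logarithmic derivative of the Poisson kernel,
$$V_c\le U_c\le(1+CL^{-1/2})P_tV_c+C\sqrt L\qquad\text{on }\Omega .$$
Since $P_t$ preserves means and positivity,
$$N\int|U_c-V_c|\le C\ell\sqrt L=o(L^2).\tag{S5}$$

*Step 3: a net for each class.* Fix $U$ and let $\mathcal F_U=\{c\in\mathcal F:U_c=U\}$. Every $c\in\mathcal F_U$ satisfies
$$N\sum_jc_j^\top\mathsf T_{N'}(e^{-U})c_j=N\int\|\hat c\|^2e^{-U}\le C\ell .$$
The eigenvalues $\mu_k$ of $\mathsf T_{N'}(e^{-U})$ lie in $(0,1]$, and $\sum_k(1-\mu_k)=N'\int(1-e^{-U})\le C\ell$. So only $O(\ell)$ of them are at most $1/2$.

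Write the vectors $\sqrt Nc_j$, $j\in A$, in the eigenbasis. The coordinates with $\mu_k>1/2$ have total squared norm $O(\ell)$. The remaining coordinates lie in an ellipsoid that contains the ball of radius $\sqrt{C\ell}$. By comparison of volumes, this ellipsoid is covered by at most $\prod_{\mu_k\le1/2}(3\mu_k^{-1/2})^{s}$ such balls. The part of $\sqrt Nc$ outside $A$ lies on a fixed segment of length $e^{O(L)}$.

Choosing one point of $\mathcal F_U$ in each cell that meets it, we obtain a set $\mathcal N_U\subset\mathcal F_U$ with
$$|\mathcal N_U|\le e^{Cs\ell}D_{N'}(e^{-U})^{-s/2}.\tag{S6}$$
Every $c\in\mathcal F_U$ has some $c'\in\mathcal N_U$ with $N\|c-c'\|^2\le C\ell$. Using the Cauchy–Schwarz inequality on $\Omega$ and (S4) off $\Omega$,
$$\|\hat c-\hat c'\|^2\le\ell^C(1+\Delta)^{-2a-2}\qquad\text{everywhere}.$$

*Step 4: approximation error.* Let $\Xi$ be the supremum of $\|y_h\|$ over filters $h$ of length $N'$, on the coordinates in use, with $\|\hat h\|^2\le(1+\Delta)^{-2a-2}$. We claim that $E\Xi^2\le CsT$. By stationarity, it suffices to prove the bound $Cs$ for the block of times $1,\dots,N$.

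Let $\chi(t)=\chi_0(t/N)$, where $\chi_0$ is smooth, compactly supported and equal to one on $[-2,1]$. On the block, $h*z=h*(\chi z)$. For every $k$ we have $|\hat\chi(\omega)|\le C_kN(1+N|\omega|)^{-k}$ on $[-\pi,\pi]$, so $E\|\widehat{\chi z}(\omega)\|^2\le CsNf(\omega)$. The contribution of the block is therefore at most
$$f(\omega_0)^{-1}\int(1+\Delta)^{-2a-2}E\|\widehat{\chi z}\|^2\le CsN\int(1+\Delta)^{-2}\le Cs ,$$
which proves the claim.

Now $\Xi$ is the supremum of the Gaussian variables $v^\top y_h$ with $\|v\|\le1$. Their variances are bounded, because the spectral density of $y_h$ is bounded. Gaussian concentration gives $\Xi^2\le CT(s+L^3)$ outside an event of probability $e^{-TL^3}$.

Outside this event, if $\|y_c\|^2\le T\ell$ for some $c\in\mathcal F_U$, then $\|y_{c'}\|^2\le TB$ for some $c'\in\mathcal N_U$. Here $B=(sL)^C$ with $C$ large.

*Step 5: small-ball probability.* After enlarging $C$, the Gaussian vector $y_{c'}$ has covariance $\Sigma'\succeq B^{-1}\mathsf T_{n'}(\mathbf 1_\Omega\|\hat c'\|^2)$. Put $V'=\log(1+B^{-2}\mathbf 1_\Omega\|\hat c'\|^2)$. By Markov's inequality,
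$$P(\|y_{c'}\|^2\le TB)\le e^{T/2}Ee^{-\|y_{c'}\|^2/(2B)}=e^{T/2}\det(I+\Sigma'/B)^{-1/2}\le e^{T/2}D_{n'}(e^{V'})^{-1/2}.$$

We have $N\int|V'-V_{c'}|\le C\ell\log B=o(L^2)$. Together with (S4) and (S5), this lets us apply Lemma 1 with $(n',N')$ in place of $(n,N)$. Since $n'/N'=(1-o(1))T$,
$$P(\|y_{c'}\|^2\le TB)\le e^{-(1-o(1))\Lambda L^2/2}\,D_{N'}(e^{-U})^{s/2}.$$
The last factor cancels the determinant in (S6), and $s\ell=o(\Lambda L^2)$. Summing over $c'$, $U$ and $(\omega_0,\varphi)$ completes the proof. ∎

### S1.5 Proof of Theorem 2

The sequence $z(t)=Z(t/N)$ has spectral density proportional to $N\sum_kF(\xi_k)$, where $\xi_k=N(\omega+2\pi k)$. Since $a>1/2$, it has type $a$.

Define $b^*_{jl}=\int_{l/N}^{(l+1)/N}\beta_j^*(u)du$. The $L^1$ norms of the $\beta_j^*$ are bounded, so
$$|\hat\beta_j^*(\xi)-\hat b_j^*(\xi/N)|\le C\min\{1,|\xi|/N\}.\tag{S7}$$

The discretization error $Y-\varepsilon-\boldsymbol Xb^*$ is a stationary Gaussian sequence. By (S7), its spectral density is at most
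$$CsN\sum_k\min\{1,|\xi_k|/N\}^2(1+|\xi_k|)^{-2a}\le Cs .$$
Apply a union bound over the frequency grid of Section 4, separately to this error and to $\varepsilon$. This gives $\|Y-\boldsymbol Xb^*\|_*^2=O_P(s\log n)$ uniformly over $\mathcal B$. Hence $b^*$ satisfies (3) with probability tending to one.

For $j\in\mathcal A$, the supremum defining $G(\beta_j^*)$ is attained at some $\xi$ with $(1+|\xi|)^{2a}\le CN^\gamma$. Thus $|\xi|=o(N)$, and $(1+|\xi|)^{-a}|\xi|/N\le N^{-1/2}$. By (S7), for large $N$,
$$\sup_\omega f(\omega)|\hat b_j^*(\omega)|^2\ge G_0N^{1-\gamma}/2 .$$

Suppose that $b^*$ satisfies (3) and $\hat{\mathcal A}\ne\mathcal A$. By minimality, $A=\hat{\mathcal A}$ has at most $s$ elements and omits an active index. Let $b$ be a filter that makes $A$ adequate, and put $d=b^*-b$. Then
$$\|\boldsymbol Xd\|_*^2\le4\tau,\qquad\sup f\|\hat d\|^2\ge G_0N^{1-\gamma}/2 .$$
This violates the inequality of Theorem 1, with $b^\circ$ equal to the part of $b^*$ outside $A$ and $e^{2L}=G_0N^{1-\gamma}/(9\tau)$.

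For this $L$ we have $\Lambda L^2/2=(1-o(1))\mathcal I_N$. A union bound over $A$ shows that such a violation has probability at most
$$(p+1)^se^{-(1-o(1))\mathcal I_N}\le e^{-(\delta-o(1))\mathcal I_N}\to0.\qquad∎$$

### S1.6 Proof of Theorem 3

By rescaling, assume $\sigma=1$. Fix a small $\epsilon>0$. In this proof, $C$ does not depend on $\epsilon$, while $C_\epsilon$ and the asymptotic terms may. Put
$$N'=\lfloor(1-\epsilon)N\rfloor,\qquad2L=(1-\gamma+\epsilon)\log N .$$
Let $m_1$, $\lambda$, $W$, $w$ and $J$ be as in Section S1.2, with $N'$ in place of $N$. By Lemma S2(iv), $J/2\le(1+C\epsilon)\mathcal I_N$ for large $N$. We construct a prior on $\mathcal B$ under which the data carry at most about $J/2$ units of information on $\mathcal A$.

*Step 1: from filters to smooth coefficients.* The function $(1-u)\mathbf 1_{[0,1]}(u)$ has transform $\{1-\cos\xi-\mathrm i(\xi-\sin\xi)\}/\xi^2$, whose modulus is comparable to $(1+|\xi|)^{-1}$. Rescale its $(r+1)$-fold convolution to a probability density $\psi$ on $[0,\epsilon]$. Then $|\hat\psi(\xi)|\asymp(1+|\xi|)^{-r-1}$.

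For $b\in\mathbb R^{N'}$, put $\beta_b(u)=\sum_lb_l\psi(u-l/N)$. This function is supported in $[0,1]$, and $\hat\beta_b(\xi)=\hat\psi(\xi)\hat b(\xi/N)$. Therefore
$$\|\beta_b\|_{\mathbb K}\le C_\epsilon\max|\hat b|,\qquad G(\beta_b)\ge|\hat b(0)|^2.\tag{S8}$$
With such coefficients, model (1) is exactly $Y=\boldsymbol Xb+\varepsilon$, where now $z_j(t)=(\psi*Z_j)(t/N)$. This sequence has type $a+r+1$, and $f$ refers to this type below.

*Step 2: a filter with a high peak.* Let $k=\lceil\sqrt L\rceil$, $h=\lfloor(N'-1)/k\rfloor$ and $v_j=\lambda/(m_1+jN'/k)$. With $\mathsf C_h$ the Chebyshev polynomial of degree $h$, define
$$\hat b^{0}(\omega)=\prod_{j=1}^ke^{-\mathrm ih\omega/2}\,\mathsf C_h\Big(\frac{\cos(\omega/2)}{\sqrt{1-v_j^2}}\Big).$$
This is the transform of a real vector $b^0\in\mathbb R^{N'}$.

The squared modulus of the $j$th factor is at most $e^{hg_{v_j}}$. It is maximal at $0$, where it is at least $e^{hg_{v_j}(0)}/4$. By monotonicity in $v$, we have $\sum_jhg_{v_j}\le W$, and the difference at $0$ is $O(\sqrt L)$. Hence
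$$|\hat b^0|^2\le e^W,\qquad\max|\hat b^0|=\hat b^0(0)=e^{L+o(L)} .$$

*Step 3: nuisance directions.* Suppose first that $T\le s/\epsilon$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\mathsf T_{N'}(e^{-W})$ that are at most $1/2$, with real orthonormal eigenvectors $e_1,\dots,e_d$. As in Section S1.4, the sum of $1-\mu$ over all eigenvalues is at most $CL$. So $d\le CL$, and the other eigenvalues contribute at most $CL$ to $-\log D_{N'}(e^{-W})$. By (S2) applied to $-W$, for large $N$,
$$s\sum_{k\le d}\log\frac1{\mu_k}\ge sN'\int W-\frac s2\int Ww-C\epsilon TL^2.\tag{S9}$$
If $T>s/\epsilon$, set $d=0$. Then (S9) still holds, because $N'\int W\le CL^2$ and $\int Ww\ge0$.

For $1\le k\le d$, put $b^k=(N\mu_k)^{-1/2}e_k$, so that $N\int|\hat b^k|^2e^{-W}=1$. Take $t=1/N$. Since $w\ge-m_1$, we have $P_tW\le W+m_1/N\le W+1/\epsilon$. By (S1) and Jensen's inequality,
$$\log|\hat b^k|^2\le\log P_t(|\hat b^k|^2e^{-W})+P_tW+1\le W+C_\epsilon .$$

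*Step 4: the prior.* Draw $\mathcal A$ uniformly among the sets of size $s$. Draw independent variables $\zeta_{jk}$, uniform on $[-1/2,1/2]$. For $j\in\mathcal A$, set $\beta_j^*=\beta_{b_j}$, where
$$b_j=\alpha\Big(b^0+N^{-\epsilon}\sum_{k=1}^d\zeta_{jk}b^k\Big),\qquad\alpha\hat b^0(0)=2G_0^{1/2}N^{-\gamma/2}.$$
By Steps 2 and 3, for large $N$,
$$N\alpha^2=N^{-\epsilon+o(1)},\qquad|\hat b_j|^2\le4\alpha^2e^W,\qquad G_0N^{-\gamma}\le|\hat b_j(0)|^2\le\max|\hat b_j|^2\le9G_0N^{-\gamma}.$$
By (S8), the prior is supported in $\mathcal B$ for large $N$ when $\gamma>0$. The same holds when $\gamma=0$, provided that $3C_\epsilon G_0^{1/2}\le R$.

*Step 5: a reference density.* Put $u(\omega)=(1+N|\omega|)^{-2}$ and $\Sigma=\mathsf T_n(1+ue^W)$. We have $1+ue^W\le e^W+u$, $\mathsf T_n(e^W)\succeq I$ and $\operatorname{tr}\mathsf T_n(u)\le T$. Hence (S2) gives
$$\log\det\Sigma\le n\int W+\frac12\int Ww+T=O(TL^2).$$

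Given $(\mathcal A,\zeta)$, the signal $y=\boldsymbol Xb$ has spectral density at most $C_\epsilon sN\alpha^2ue^W\le L^{-1}ue^W$. Therefore
$$E\,y^\top\Sigma^{-1}y\le L^{-1}\operatorname{tr}(I-\Sigma^{-1})\le L^{-1}\log\det\Sigma=O(TL).$$
Since $\Sigma\succeq I$ and $\varepsilon$ is independent of $y$, it follows that $Y^\top\Sigma^{-1}Y\le\|\varepsilon\|^2+O_P(TL)$. Writing $q_\Sigma$ for the $\mathcal N(0,\Sigma)$ density,
$$\log\frac{q_I(\varepsilon)}{q_\Sigma(Y)}\le\frac n2\int W+\frac14\int Ww+O_P(TL).\tag{S10}$$

*Step 6: the information spent on the coefficients.* Given $(Z,\mathcal A)$, write $Y=y^0+Q\zeta+\varepsilon$, where $y^0$ is known and $Q$ is an $n\times sd$ matrix. Let $q_{Z,\mathcal A}$ be the conditional density of $Y$. We claim that, with probability tending to one,
$$\log\frac{q_{Z,\mathcal A}(Y)}{q_I(\varepsilon)}\le-\frac s2\sum_{k\le d}\log\frac1{\mu_k}+C\epsilon TL^2.\tag{S11}$$
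This is trivial if $d=0$, so assume $d\ge1$.

Let $M=\lfloor\epsilon N\rfloor$. Apply Theorem 1 on the times $M<t\le n$, with $A=\mathcal A$, $b^\circ=0$ and $\frac\epsilon2\log N$ in place of $L$. For small $\epsilon$, Assumption 3 holds for this shorter record with $\eta/2$. We work on the resulting event, whose probability tends to one.

Let $c$ be any filter of length $N'$ supported in $\mathcal A$, and let $\varphi_\omega(t)=M^{-1}e^{\mathrm i\omega t}\mathbf 1\{0\le t<M\}$. The real and imaginary parts of $\varphi_\omega*c$ have length at most $N$, and $\hat\varphi_\omega(\omega)=1$. Applying Theorem 1 to both parts and using $\|\cdot\|_*\le\|\cdot\|$ gives
$$f(\omega)\|\hat c(\omega)\|^2\le2N^\epsilon\|\varphi_\omega*\boldsymbol Xc\|^2 .$$
Averaging over $\omega$,
$$\int f\|\hat c\|^2\le2N^\epsilon M^{-1}\|\boldsymbol Xc\|^2 .$$

Suppose that every $c_j$ lies in the span of $e_1,\dots,e_d$. Then $\int\|\hat c\|^2e^{-W}\le\|c\|^2/2$. So at least half of $\int\|\hat c\|^2$ comes from the support of $W$, where $f\ge N^{1-o(1)}$. It follows that $\|\boldsymbol Xc\|^2\ge N^{2-\epsilon-o(1)}\|c\|^2$. By the definition of $Q$, for large $N$,
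$$\|Qx\|^2\ge N^{-5\epsilon}\sum_{j,k}\frac{x_{jk}^2}{\mu_k}\qquad\text{for all }x\in\mathbb R^{sd}.$$
Since $sd\log N\le CTL^2$, this gives
$$\log\det Q^\top Q\ge s\sum_{k\le d}\log\frac1{\mu_k}-C\epsilon TL^2 .$$

The density of $\zeta$ is at most one. Extending the integral over $\zeta$ to $\mathbb R^{sd}$, we get
$$q_{Z,\mathcal A}(Y)\le q_I(\varepsilon)\,e^{\|\Pi_Q\varepsilon\|^2/2}(2\pi)^{sd/2}\det(Q^\top Q)^{-1/2},$$
where $\Pi_Q$ is the orthogonal projection onto the range of $Q$. Since $\|\Pi_Q\varepsilon\|^2=O_P(sd)=O_P(TL)$, the claim (S11) follows.

*Step 7: conclusion.* Combining (S9), (S10) and (S11), with probability tending to one,
$$\log\frac{q_{Z,\mathcal A}(Y)}{q_\Sigma(Y)}\le\frac J2+C\epsilon TL^2\le(1+C\epsilon)\mathcal I_N .$$
Choose $\epsilon$ so that the right side is at most $t_N=(1+\delta/2)\mathcal I_N$.

For fixed $Z$, the sets $\{y:\tilde{\mathcal A}(Z,y)=A\}$ are disjoint. Under the prior, therefore,
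$$P(\tilde{\mathcal A}=\mathcal A)\le o(1)+\binom ps^{-1}E\sum_{|A|=s}\int_{\{\tilde{\mathcal A}=A\}}e^{t_N}q_\Sigma(y)\,dy\le o(1)+\binom ps^{-1}e^{t_N}.$$
Finally, $\log\binom ps\ge s\log p-s\log s\ge(1+\delta-o(1))\mathcal I_N$. The average probability of success tends to zero, and so does its infimum over $\mathcal B$. ∎
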